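# The Best Kernel for Prediction on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which kernel the perceptron should use to predict the labeling of a given graph. We answer this up to a factor $O((\log\log n)^4)$ for every weighted graph on $n$ vertices. The answer is the Laplacian kernel of a *rewiring*, a network whose edges can be routed as a flow through the original graph. If any kernel has a margin bound of the form $a+b\cdot(\text{cut size})$, then a rewiring found in polynomial time has the same bound up to this factor. Thus "cut size times resistance" describes the limit of all kernels, once the resistance is minimized over rewirings. Rewiring gives mistake bounds independent of $n$ whenever the isoperimetric dimension exceeds one. We also show that, among the quadratic forms bounded by the cut size of an unweighted graph, one dominates all the others up to a factor $O(\log^3 n)$, and that this factor is tight. In contrast, the best function of the original Laplacian may lose a factor $\Omega(\sqrt n/\log^2 n)$.

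## 1 Introduction

In online prediction on a graph, the learner knows a weighted graph $G$ on $n$ vertices but not its labeling $\mathbf u\in\{-1,1\}^n$. On each trial an adversary names a vertex, the learner guesses its label, and the label is revealed. The aim is to make few mistakes whenever the *cut size* $\Phi_G(\mathbf u)$, the total weight of the edges joining opposite labels, is small. Herbster and Pontil [1] proved that the perceptron, with a kernel built from the pseudoinverse of the Laplacian, makes at most

$$(4\Phi_G(\mathbf u)+1)(R_G+1)\tag{1}$$

mistakes, where $R_G$ is the largest effective resistance between two vertices.

The kernel is the only design choice in this algorithm. Suppose, for example, that the vertices are sensors laid out in a long narrow grid. Then $R_G$ is nearly linear in $n$ and (1) says little. Is this the fault of the graph or of the kernel? We determine, for every graph, how far (1) can be improved by any kernel at all, and we compute a kernel that nearly attains this limit.

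### 1.1 Related work

The standard graph kernels are functions of the Laplacian [2], and their online analysis began in [3, 1]. The bound (1) was later adapted to cluster structure [4]. Herbster, Lever and Pontil [5] showed that Laplacian interpolation can make $\Omega(\sqrt n)$ mistakes at cut size one. They obtained $O(\Phi_G(\mathbf u)\log^2 n)$ by adding a binary tree of shortcuts, a precursor of our rewirings. Other algorithms use $p$-seminorms [6], online routing [7] or random spanning trees [8], and optimal algorithms are known on trees [9, 10]. These results do not identify the best kernel for a given graph.

The best margin over all kernels is the subject of *margin complexity* [11]. For cuts it is a semidefinite program of exponential size. Its value is known for thresholds on a path [12].

Several of our tools come from elsewhere. Anari and Oveis Gharan [13] reduced effective resistances by flows, and by matrices dominated on cuts, in their work on thin trees. Resistance minimization as a convex program is studied in [14]. Our sum over balls in section 3 is modeled on majorizing measures [15]. Section 5 uses the tree decompositions of Räcke [16] and of Fakcharoenphol, Rao and Talwar [17].

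### 1.2 Overview

In section 2 we define two quantities. The first, $\kappa_G(k)$, is the best coefficient $\kappa$ in a margin bound $\kappa\cdot(\Phi_G(\mathbf u)+k)$, over all kernels. The second, $R^*_G(k)$, is an efficiently computable *rewired resistance*. In section 3 we bound $R^*_G(k)$ in geometric terms. In section 4 we prove our main result,

$$\tfrac14\,\kappa_G(k)\;\le\;R^*_G(k)\;\le\;O\big((\log\log n)^4\big)\,\kappa_G(k).$$

In section 5 we compare kernels in the semidefinite order. Section 6 compares rewiring with spectral kernels and with arbitrary online algorithms.

## 2 Preliminaries

Throughout, $G$ is connected, with vertex set $V=\{1,\dots,n\}$, $n\ge64$, edge weights $A_e>0$ and Laplacian $\mathbf G$. We write $\Phi_G(S)$ for the weight of the edges leaving $S\subseteq V$, and $\lambda_G$ for the minimum cut. We set $\|\mathbf w\|^2_{\mathbf M}:=\mathbf w^\top\mathbf M\mathbf w$, so that $\|\mathbf u\|_{\mathbf G}^2=4\Phi_G(\mathbf u)$. All constants hidden by $O(\cdot)$ are absolute.

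### 2.1 Kernels and margins on a finite set

A kernel is a positive semidefinite matrix $\mathbf K$, with feature vectors satisfying $\langle\mathbf v_i,\mathbf v_j\rangle=K_{ij}$. Its *margin bound* for a labeling $\mathbf u$ is

$$\mathcal Z_{\mathbf K}(\mathbf u):=\max_iK_{ii}\cdot\min\{\|\mathbf w\|^2:\ u_i\langle\mathbf w,\mathbf v_i\rangle\ge1\text{ for all }i\}\in[1,\infty].$$

The perceptron makes at most $\mathcal Z_{\mathbf K}(\mathbf u)$ mistakes on any sequence labeled by $\mathbf u$ [18]. For $k>0$ define

$$\kappa_G(k):=\inf_{\mathbf K}\ \max_{\mathbf u\in\{-1,1\}^n}\frac{\mathcal Z_{\mathbf K}(\mathbf u)}{\Phi_G(\mathbf u)+k}.$$

The bound (1) corresponds to $k=1$. Varying $k$ covers all affine bounds, including those which pay additively for the number of clusters.

We need the following form of the margin estimate for thresholds [12].

**Lemma 2.1.** *Let $\mathbf c_1,\dots,\mathbf c_N,\mathbf a$ be vectors, with $N\ge8$. For some $i$, the convex hulls of $\{\mathbf c_t:t<i\}$ and $\{\mathbf c_t:i<t<N\}$ are at squared distance at most*
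$$\frac{384}{N\ln^2N}\sum_{t=1}^N\|\mathbf c_t-\mathbf a\|^2 .$$

*Proof.* Let $m=\lfloor N/4\rfloor$ and $\eta=\sum_{t\le m}1/t\ge\frac13\ln N$. For $m<i<N-m$ put $\mathbf g_i=\sum_{t=1}^m(\mathbf c_{i-t}-\mathbf c_{i+t})/t$. Then $\mathbf g_i/\eta$ is a difference of points of the two hulls.

The $\mathbf g_i$ are entries of a convolution of the sequence $(\mathbf c_t-\mathbf a)$, extended by zero. The Fourier multiplier has modulus $2|\sum_{t\le m}\sin(t\xi)/t|$, which is classically at most $4$. Hence $\sum_i\|\mathbf g_i\|^2\le16\sum_t\|\mathbf c_t-\mathbf a\|^2$. There are at least $3N/8$ indices $i$, and we take the best. $\square$

### 2.2 Prediction with a rewired graph

A weighted graph $H$ on $V$ is a *rewiring* of $G$ if one can simultaneously send, between the ends of each edge of $H$, a flow in $G$ equal to the weight of that edge, with total load at most $A_e$ on every edge $e$ of $G$. Flow between opposite labels must cross the cut, so $\Phi_H\le\Phi_G$.

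A *$k$-network* is a positive definite matrix $\mathbf M=\mathbf H+\mathbf D$, where $\mathbf H$ is the Laplacian of a rewiring and $\mathbf D$ is nonnegative and diagonal with trace at most $k$. If $D_{ii}$ is read as the conductance of an edge from $i$ to an extra vertex, the *ground*, then $(\mathbf M^{-1})_{ii}$ is the effective resistance from $i$ to the ground. We define the *rewired resistance*

$$R^*_G(k):=\min\big\{\max_i(\mathbf M^{-1})_{ii}:\ \mathbf M\text{ is a }k\text{-network}\big\}.$$

Its reciprocal is the largest $\tau$ such that $\mathbf H+\mathbf D\succeq\tau\,\mathbf e_i\mathbf e_i^\top$ for all $i$, subject to linear flow and trace constraints. This semidefinite program has polynomial size, so a network within a factor two of the optimum can be found in polynomial time.

**Theorem 2.1.** *If $\mathbf M$ is a $k$-network and $R=\max_i(\mathbf M^{-1})_{ii}$, then*
$$\mathcal Z_{\mathbf M^{-1}}(\mathbf u)\le(4\Phi_G(\mathbf u)+k)R.\tag{2}$$
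*Moreover, on any sequence of examples and for all labelings $\mathbf u,\mathbf u'$, the perceptron with kernel $\mathbf M^{-1}+R\,\mathbf I$ makes at most $2L+Z/2+\sqrt{2LZ+Z^2/4}$ mistakes. Here $L$ counts the examples that disagree with $\mathbf u$, and*
$$Z=2(4\Phi_G(\mathbf u')+k)R+8|\{i:u_i\ne u_i'\}|.$$

*Proof.* The function $\mathbf u$ itself has margin one, and $\|\mathbf u\|_{\mathbf M}^2=4\Phi_H(\mathbf u)+\operatorname{tr}\mathbf D$. This gives (2).

By [1, Theorem 2.1], the second bound holds for any positive definite kernel $\mathbf K$ with $Z=\|\mathbf u\|^2_{\mathbf K^{-1}}\max_iK_{ii}$. For $\mathbf K=\mathbf M^{-1}+R\,\mathbf I$ we have $K_{ii}\le2R$, and [1, inequality (14)] gives $\|\mathbf u\|_{\mathbf K^{-1}}^2\le\|\mathbf u'\|^2_{\mathbf M}+4|\{i:u_i\neq u'_i\}|/R$. $\square$

Taking $H=G$ and grounding one vertex shows that $R_G^*(k)\le R_G+1/k$. So (2) contains (1), and the tolerance to label noise and concept noise is retained.

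## 3 Interpretation of the rewired resistance

The dual of a rewiring is a geometry on the graph. Given edge lengths $\ell_e\ge0$, let $d$ be the shortest path distance, and put

$$B(x,s):=\{i\in V:d(x,i)\le s\},\qquad \mathrm{vol}:=\sum_eA_e\ell_e,\qquad U:=\mathrm{vol}+k.$$

We also regard each edge as a segment of length $\ell_e$ carrying a measure $\nu$ of density $A_e$, and extend $d$ to the points of these segments. The total mass of $\nu$ is $\mathrm{vol}$. Let $\sigma_x(s)$ be the right derivative of $s\mapsto\nu\{z:d(x,z)\le s\}$. This is a step function. Every edge leaving $B(x,s)$ contributes its weight to it, so

$$\Phi_G(B(x,s))\le\sigma_x(s).\tag{3}$$

A *tree over $V$* is a tree rooted at the ground whose other nodes are placed at vertices, with one designated leaf placed at each vertex. An edge $f$ of the tree has length $d_f=1$ if it meets the root. Otherwise $d_f$ is the distance between the places of its ends. Given a measure $\mu$ on $V$, let $m_f$ be the mass of the designated leaves below $f$. The *cost* of the tree is $\sum_f\sqrt{d_fm_f}$.

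**Lemma 3.1.** *If $0<\rho<R_G^*(k)$, there are lengths $\ell$ and a probability measure $\mu$ such that every tree over $V$ costs at least $\sqrt{\rho U}$.*

*Proof.* Consider the triples $(\mathbf y,y_0,\mathbf z)$ for which some positive definite $\mathbf M=\mathbf H+\mathbf D$ has $H$ routable with loads at most $\mathbf y$, $\operatorname{tr}\mathbf D\le y_0$, and $(\mathbf M^{-1})_{ii}\le z_i$. They form a convex set, since matrix inversion is convex. This set is closed under increasing coordinates and omits $((A_e),k,\rho\mathbf 1)$. So there is a nonzero, nonnegative vector $(\ell,\ell_0,\mu)$ such that, throughout the set,

$$\langle\ell,\mathbf y\rangle+\ell_0y_0+\langle\mu,\mathbf z\rangle\ge\mathrm{vol}+\ell_0k+\rho\mu(V)>0 .$$

Take a tree over $V$, for now giving length $\ell_0$ to the edges at the root. Assign conductances $c_f>0$, merge the nodes placed at the same vertex, and route along shortest paths. Merging cannot increase resistances, so the left side is at most $\sum_f(c_fd_f+m_f/c_f)$. Taking the infimum over the $c_f$ gives

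$$2\sum_f\sqrt{d_fm_f}\ge\mathrm{vol}+\ell_0k+\rho\mu(V)\ge2\sqrt{\rho\,\mu(V)(\mathrm{vol}+\ell_0k)}.$$

The first inequality, applied to the star, shows that $\ell_0>0$ and $\mu\ne0$. The outer inequality is homogeneous in $(\ell,\ell_0)$ and in $\mu$, so we may rescale to $\ell_0=\mu(V)=1$. $\square$

To bound $R^*_G(k)$ it therefore suffices to find a cheap tree in every geometry. As a first application, for $1\le2^j\le n/2$ let
$$\psi_j:=\min\{\Phi_G(S):2^j\le|S|\le n-2^j\}.$$

**Theorem 3.1.** *For every graph,*
$$R_G^*(k)\le20\Big(\sum_j\psi_j^{-1/2}\Big)^2+\frac1k\le\frac{20\log_2^2n}{\lambda_G}+\frac1k .$$

*Proof.* Take $\ell$ and $\mu$ from Lemma 3.1. Let $t_j(x)$ be the least $t$ with $|B(x,t)|\ge2^j$. As in [19], scan the vertices by increasing $t_j$, and keep $x$ unless it is within $4t_j(x)$ of a vertex already kept. Call the resulting set $Y_j$.

Suppose $|Y_j|\ge2$. For $x\in Y_j$ let $y$ be the nearest other point of $Y_j$, and put $\delta_x=d(x,y)$. Then $t_j(x),t_j(y)<\delta_x/4$. For $\delta_x/4\le s<\delta_x/2$, the ball $B(x,s)$ contains $2^j$ vertices and omits $2^j$, so $\sigma_x(s)\ge\psi_j$. The regions $\{z:d(x,z)<\delta_x/2\}$ are disjoint, whence $\sum_x\delta_x\le4\,\mathrm{vol}/\psi_j$.

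Also $t_{j+1}(x)\le5\delta_x/4$, so we may join $x$ to a point of $Y_{j+1}$ within distance $5\delta_x$. By Cauchy–Schwarz this layer of edges costs at most $\sqrt{20\,\mathrm{vol}/\psi_j}$.

Attach the leaves to $Y_0$ at no cost. Stop at the first $Y_j$ with a single point and join it to the ground. Then

$$\sqrt{\rho U}\le\sqrt{20\,\mathrm{vol}}\sum_j\psi_j^{-1/2}+1\le\sqrt U\Big(20\big(\textstyle\sum_j\psi_j^{-1/2}\big)^2+1/k\Big)^{1/2}.$$

Let $\rho\to R^*_G(k)$. The second bound follows from $\psi_j\ge\lambda_G$. $\square$

Suppose that $\Phi_G(S)\ge c|S|^\epsilon$ for $|S|\le n/2$, with fixed $c,\epsilon>0$, so that the isoperimetric dimension exceeds one. Then the perceptron makes at most a constant times $\Phi_G(\mathbf u)+1$ mistakes, whatever the size of the graph. The corresponding guarantee for $R_G$ requires dimension greater than two [20]. A related sum, $\sum_j1/\psi_j$, controls percolation [21].

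For the $p\times q$ grid with $p\le q$ we have $\psi_j=\Omega(\min(2^{j/2},p))$. With $p=\lceil\log^2q\rceil$, the resistance $R_G$ is at least $(q-1)/p$, yet $R_G^*(1)=O(1)$. On this grid of sensors the fault lay with the kernel.

For general graphs we need a tree adapted to $\mu$. Put $J:=\lceil\log_2n\rceil$ and $r_j:=64^{-j}$.

**Lemma 3.2.** *For $\rho,\ell,\mu$ as in Lemma 3.1, there are sets $X_0,\dots,X_{J-1}\subseteq V$, with distinct points of $X_j$ more than $32r_j$ apart, such that*
$$\sqrt{\rho U}=O(\Gamma+1),\qquad\text{where}\quad\Gamma:=\sum_{j<J}\sum_{x\in X_j}\sqrt{r_j\,\mu(B(x,r_j))}.$$

*Proof.* To form $X_j$, scan the vertices by decreasing $\mu(B(\cdot,r_j))$, keeping each unless it is within $32r_j$ of one already kept. Every vertex $y$ then has some $\pi_j(y)\in X_j$ within $32r_j$ whose ball of radius $r_j$ is at least as heavy as its own.

Let $X_J=V$ be the leaves. Join each $y\in X_{j+1}$ to the node $\pi_j(y)$ of level $j$, and join $X_0$ to the ground. For a node $x$ of level $j$ with mass $m_x$ below it, put $a_x=\sqrt{r_jm_x}$. Let $\Sigma$ be the sum of all the $a_x$. The tree costs at most $\sqrt{2048}\,\Sigma$.

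The leaves below a child $y$ of $x$ lie within $33r_{j+1}\le r_j$ of $y$, so $m_y\le\mu(B(x,r_j))$. Summing over the children,

$$a_x^2=r_j\sum_ym_y\le8\sqrt{r_j\mu(B(x,r_j))}\,\sum_ya_y .$$

By Cauchy–Schwarz the levels $j<J$ contribute at most $\sqrt{8\Gamma\Sigma}$ to $\Sigma$. Level $J$ contributes at most $\sqrt{nr_J}\le1$. Hence $\Sigma\le8\Gamma+2$. $\square$

From now on, a *ball of level $j$* means $B=B(x,r_j)$ with $x\in X_j$, taken together with its center and level. We write $r_B=r_j$ and $4B=B(x,4r_j)$. By separation, the balls of any one level satisfy

$$\sum_B\mu(B)\le1,\qquad\sum_{B}\int_0^{4r_B}\sigma_x(s)\,ds\le\mathrm{vol}.\tag{4}$$

## 4 Optimality among all kernels

We now show that any good kernel forces $\Gamma$ to be small. In the two lemmas below we assume that

$$\|\mathbf v_i\|\le1,\text{ and every }\mathbf u\text{ has a classifier of margin one with }\|\mathbf w\|^2\le\Phi_G(\mathbf u)+k.\tag{5}$$

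The constant labeling shows that $k\ge1$. Call a family of balls *sparse* if it has at most $5k$ balls on each level. By (4) and Cauchy–Schwarz, a sparse family satisfies

$$\sum_B\sqrt{r_B\mu(B)}\le\sum_j\sqrt{5kr_j}\le3\sqrt k.\tag{6}$$

Call two disjoint nonempty sets $S,S'\subseteq V$ an *$\omega$-confusable pair* if both have cut size at most $2\omega$ and the convex hulls of their feature vectors are at squared distance at most $1/\omega$.

**Lemma 4.1.** *There are at most $k/(2\omega)$ mutually disjoint $\omega$-confusable pairs.*

*Proof.* Take $m$ such pairs $(S_t,S'_t)$. Let $\mathbf g_t$ be a point of the first hull minus a point of the second, with $\|\mathbf g_t\|^2\le1/\omega$. By averaging there are signs $\epsilon_t$ with $\|\sum_t\epsilon_t\mathbf g_t\|^2\le m/\omega$.

Give the label $+1$ to $S_t$ if $\epsilon_t=1$ and to $S_t'$ otherwise. Label all remaining vertices $-1$. The cut size is at most $2\omega m$, and the classifier in (5) has $\epsilon_t\langle\mathbf w,\mathbf g_t\rangle\ge2$ for each $t$. Therefore $4m^2\le(2\omega m+k)m/\omega$. $\square$

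The next lemma is the heart of the proof. It sorts the spheres around our balls into two kinds. Spheres that avoid all much smaller balls overlap little, so the volume limits their number. Spheres that pass near much smaller balls arrange those balls in a long chain. By Lemma 2.1 such a chain uses up variance of the feature vectors, and the total variance is at most one.

**Lemma 4.2.** *Let $\theta>0$ and $\omega\ge1$, and let $\mathcal F$ be a family of balls with $r_B\le\theta\mu(B)$. For $B=B(x,r)\in\mathcal F$ let*
$$I_B:=\{s\in[2r,3r]:\ \omega/2<\sigma_x(s)\le\omega\}.$$
*Then $\sum_{B\in\mathcal F}|I_B|=O(\sqrt{\theta U})$, where $|I_B|$ denotes Lebesgue measure.*

*Proof.* Since $|I_B|\le r_B\le\sqrt\theta\sqrt{r_B\mu(B)}$, inequality (6) shows that a sparse subfamily has total radius at most $3\sqrt{\theta k}$. By Lemma 4.1, the balls for which $4B$ contains an $\omega$-confusable pair are sparse. We discard these, and also the balls with $I_B=\emptyset$.

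*Step 1: a martingale.* Take the sets $4B$ for $B\in\mathcal F$ of level at least $j$, and repeatedly merge those that intersect. Call the resulting sets *$j$-clusters*. They have diameter at most $9r_j$, by downward induction. Indeed, two sets $4B$ of level $j$ are more than $24r_j$ apart, so no $(j+1)$-cluster meets both, and $8r_j+18r_{j+1}\le9r_j$.

For $B=B(x,r)$ of level $j$, let its *cell* $\hat B$ be the union of $B$ and the $(j+1)$-clusters meeting $B$. Then $B\subseteq\hat B\subseteq B(x,2r)$. For every smaller ball $B'\in\mathcal F$, the set $4B'$ is inside $\hat B$ or disjoint from it.

Let $\mathcal P_j$ be the partition of $V$ generated by the cells of level at most $j$, with $\mathcal P_{-1}=\{V\}$. If $B$ has level $j$, then $4B$ lies in one part of $\mathcal P_{j-1}$, and $\hat B$ is a part of $\mathcal P_j$. In particular each cell adds at most one part.

Let $\mathbf z_j(i)$ be the $\mu$-mean of the feature vectors over the part of $\mathcal P_j$ containing $i$. This is a martingale bounded by one, so its increments are orthogonal and

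$$\sum_{j\ge0}\mathbb E_\mu\|\mathbf z_j-\mathbf z_{j-1}\|^2\le1.\tag{7}$$

For $B$ of level $j$, let $\mathbf c_B$ be the value of $\mathbf z_j$ on $\hat B$, and $\mathbf a_B$ the value of $\mathbf z_{j-1}$ on $4B$.

*Step 2: the total radius.* We claim that

$$\sum_{B\in\mathcal F}r_B=O(\omega\theta+\sqrt{\theta k}).\tag{8}$$

Call $B$ *close* if $\|\mathbf c_B-\mathbf a_B\|^2\le1/(4\omega)$. Every other ball has $r_B\le4\omega\theta\,\mu(\hat B)\|\mathbf c_B-\mathbf a_B\|^2$. By (7), these other balls have total radius at most $4\omega\theta$.

Two close balls $B,B'$ of level $j$ in the same part of $\mathcal P_{j-1}$ satisfy $\|\mathbf c_B-\mathbf c_{B'}\|^2\le1/\omega$. For $s\in I_B$ and $s'\in I_{B'}$, the sets $B(x,s)\supseteq\hat B$ and $B(x',s')\supseteq\hat B'$ are then an $\omega$-confusable pair, by (3).

Pair off the close balls within each part. By Lemma 4.1, level $j$ has at most $k+|\mathcal P_{j-1}|\le2k+n_j$ close balls, where $n_j$ counts the balls of $\mathcal F$ of level less than $j$. So the close balls have total radius at most
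$$3\sqrt{\theta k}+\sum_jn_jr_j\le3\sqrt{\theta k}+\tfrac1{63}\sum_{B\in\mathcal F}r_B .$$
This proves (8).

*Step 3: spheres near small balls.* Fix an integer $h\ge1$ and a ball $B=B(x,r)\in\mathcal F$ of level $j$. A *witness* for $s\in I_B$ is a ball $B(x',r')\in\mathcal F$, with level in $[j+h,j+2h)$, such that $|d(x,x')-s|\le3r'$. Let $I_B^h$ be the set of $s$ having a witness. For each such $s$ choose a witness $B'$ of largest radius, breaking ties in a fixed order, and put $\mathbf c(s)=\mathbf c_{B'}$.

The cells of distinct chosen witnesses are disjoint. To see this, suppose that $\hat B'$ meets the cell of a larger chosen witness $B(x'',r'')$. Then $d(x',x'')\le2r''$, and since $2r''+3r'\le3r''$, the larger ball is also a witness for $s$, contrary to the choice of $B'$.

These cells lie in $4B$ and are unions of parts of $\mathcal P_{j+2h-1}$. Each witness $B'$ is chosen on a set of measure at most $6r'\le6\theta\mu(\hat B')$. So Jensen's inequality gives

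$$E_B:=\int_{I_B^h}\|\mathbf c(s)-\mathbf a_B\|^2ds\le6\theta\sum_{i\in4B}\mu_i\,\|\mathbf z_{j+2h-1}(i)-\mathbf z_{j-1}(i)\|^2 .$$

The sets $4B$ of one level are disjoint. Summing first within levels and then over levels, each term of (7) is counted at most $2h$ times. Thus

$$\sum_{B\in\mathcal F}E_B\le12\,\theta h.\tag{9}$$

Let $N=8^h$ and $L=|I_B^h|$, and suppose that $L\ge6r/N$. Parameterize $I_B^h$ by measure, in increasing order, and take $N$ points at spacing $L/N$ with a uniformly random offset. For some offset, the resulting $s_1<\dots<s_N$ in $I^h_B$ satisfy
$$\frac1N\sum_t\|\mathbf c(s_t)-\mathbf a_B\|^2\le\frac{E_B}L,\qquad s_{t+1}-s_t\ge\frac LN\ge6r_{j+h}.$$

Let $i$ be the index given by Lemma 2.1 for the vectors $\mathbf c(s_t)$ and $\mathbf a_B$. Put $S=B(x,s_i)$ and $S'=B(x,s_N)\setminus S$. By (3), both sets have cut size at most $2\omega$.

On the cell of the witness for $s_t$, the distance from $x$ is within $5r_{j+h}$ of $s_t$. So this cell lies in $S$ when $t<i$, and in $S'$ when $i<t<N$. The hulls of $S$ and $S'$ are therefore at squared distance at most $96E_B/(Lh^2)$. As $4B$ contains no $\omega$-confusable pair, we obtain $L\le96\,\omega E_B/h^2$.

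Combining this with (9), and allowing for the balls with $L<6r/N$, we get

$$\sum_{B\in\mathcal F}|I_B^h|\le\frac{1152\,\omega\theta}h+\frac6{8^h}\sum_{B\in\mathcal F}r_B.\tag{10}$$

*Step 4: the remaining spheres.* Fix an integer $T\ge1$. Let $I'_B$ be $I_B$ with the sets $I^T_B,I_B^{2T},I_B^{4T},\dots$ removed. Let $Z_B=\{z:d(x,z)\in I'_B\}$, a subset of the segments. Then $\nu(Z_B)\ge\omega|I'_B|/2$.

The sets $Z_B$ of one level are disjoint. If $z\in Z_B\cap Z_{B'}$ and the level of $B'$ exceeded that of $B$ by at least $T$, then $B'$ would be a witness for $d(x,z)$ for one of $h=T,2T,4T,\dots$. This is excluded by the definition of $I'_B$. So every point lies in at most $T$ of the sets $Z_B$, and $\sum_B|I_B'|\le2TU/\omega$.

Summing (10) over $h=T,2T,4T,\dots$ and using (8), we find

$$\sum_{B\in\mathcal F}|I_B|=O\Big(\frac{TU}\omega+\frac{\omega\theta}T+\sqrt{\theta k}\Big).$$

If $\omega\sqrt{\theta/U}\ge1$, take $T=\lceil\omega\sqrt{\theta/U}\rceil$. Otherwise $\omega\theta<\sqrt{\theta U}$, and (8) already proves the lemma. $\square$

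We can now prove the main theorem.

**Theorem 4.1.** *For every connected weighted graph and every $k>0$,*
$$\tfrac14\,\kappa_G(k)\le R_G^*(k)\le O\big((\log\log n)^4\big)\,\kappa_G(k).$$
*In particular, suppose that some kernel satisfies $\mathcal Z_{\mathbf K}(\mathbf u)\le a+b\,\Phi_G(\mathbf u)$ for all $\mathbf u$, where $a,b>0$. Then the inverse of an $(a/b)$-network, computable in polynomial time from $G$ and $a/b$, satisfies the same bound multiplied by $O((\log\log n)^4)$.*

*Proof.* The left inequality follows from (2). For the right one, let $\mathbf K$ satisfy $\mathcal Z_{\mathbf K}(\mathbf u)\le\kappa(\Phi_G(\mathbf u)+k)$ for all $\mathbf u$. Multiplying the weights and $k$ by $\kappa$ divides $R^*_G(k)$ by $\kappa$. So we may take $\kappa=1$ and, after rescaling $\mathbf K$, assume (5). Apply Lemma 3.2 with $\rho=R_G^*(k)/2$. Since $U\ge k\ge1$, it suffices to prove $\Gamma=O(\sqrt U\log^2J)$.

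First consider the balls with $\sigma_x(s)\le1/2$ for some $s\in[2r_B,3r_B]$. Any two on one level yield a $\frac14$-confusable pair, because feature vectors are at distance at most two. By Lemma 4.1 there are at most $4k+1$ on each level. By (6) they contribute at most $3\sqrt k$ to $\Gamma$. We discard them, along with the balls of mass zero. By (4), the remaining balls of any level have total radius at most $2U$.

Put $\theta_B=r_B/\mu(B)$. The contribution of $B$ to $\Gamma$ can be written as
$$\sqrt{\theta_B}\,\mu(B)=\frac{r_B}{\sqrt{\theta_B}}=\int_{2r_B}^{3r_B}\frac{ds}{\sqrt{\theta_B}}.$$
On any one level, these three expressions and (4) show the following.

- Balls with $\theta_B\le U/J^2$ contribute at most $\sqrt U/J$.
- Balls with $\theta_B\ge UJ^2$ contribute at most $2\sqrt U/J$.
- For the other balls, the radii with $\sigma_x(s)>J^2$ have total measure at most $U/J^2$, and so contribute at most $\sqrt U/J$.

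Over all $J$ levels this amounts to at most $4\sqrt U$.

The remaining pairs $(B,s)$ fall into $O(\log^2J)$ classes of the form $\theta/2<\theta_B\le\theta$, $\omega/2<\sigma_x(s)\le\omega$, where $\theta$ and $\omega\ge1$ are powers of two. By Lemma 4.2, each class contributes at most $\sqrt{2/\theta}\cdot O(\sqrt{\theta U})=O(\sqrt U)$. $\square$

The competing kernel need not be related to a Laplacian, and its classifiers need only reproduce the signs of the labels with a margin. The factor lost does not depend on the edge weights or on $k$.

## 5 A universal kernel

The bound (2) involves only the diagonal of the kernel. Guarantees for other kernel methods involve its eigenvalues or determinants, which are monotone in the semidefinite order. We therefore ask whether one kernel is best in that order.

Call a positive semidefinite matrix $\mathbf Q$ *admissible* if $\|\mathbf u\|_{\mathbf Q}^2\le4\Phi_G(\mathbf u)$ for every labeling $\mathbf u$. The Laplacian of any rewiring is admissible. Let $W:=\sum_eA_e/\lambda_G$, which lies between $n/2$ and $n^2$ for unweighted graphs.

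**Theorem 5.1.** *Every graph has a rewiring $H$, computable in polynomial time, such that*
$$\mathbf Q\preceq O(\log n\log^2W)\,\mathbf H\qquad\text{for every admissible }\mathbf Q.$$
*For unweighted graphs the factor is $O(\log^3n)$. On the unweighted path, no admissible matrix in place of $\mathbf H$ achieves a factor $o(\log^3n)$.*

*Proof.* An admissible $\mathbf Q$ satisfies $\mathbf Q\mathbf 1=\mathbf 0$ and $\|\mathbf 1_S\|_{\mathbf Q}^2\le\Phi_G(S)$. Let $S_1,\dots,S_m$ be disjoint nonempty proper subsets of $V$, let $a_1\ge\dots\ge a_m\ge a_{m+1}=0$, and put $F_t=\sum_{i\le t}\Phi_G(S_i)$. Then

$$\Big\|\sum_ta_t\mathbf 1_{S_t}\Big\|_{\mathbf Q}\le\sum_t(a_t-a_{t+1})\sqrt{F_t}\le\sum_t\frac{a_t\Phi_G(S_t)}{\sqrt{F_t}}.$$

Also $\sum_t\Phi_G(S_t)/F_t\le1+\ln(F_m/F_1)\le1+\ln2W$. Applying Cauchy–Schwarz, and treating positive and negative coefficients separately, we get for all real $a_t$

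$$\Big\|\sum_ta_t\mathbf 1_{S_t}\Big\|_{\mathbf Q}^2\le2(1+\ln2W)\sum_ta_t^2\,\Phi_G(S_t).\tag{11}$$

We now follow Räcke [16]. Given lengths $\ell$ with $\mathrm{vol}=1$, add $1/\sum_eA_e$ to each. The volume becomes two, the diameter is at most $\Delta:=2/\lambda_G$, and distinct vertices are at least $\Delta/(2W)$ apart.

By [17], one can find in polynomial time nested partitions $\mathcal S_0=\{V\},\dots,\mathcal S_h$, ending in singletons, with $h=O(\log W)$, such that the parts of $\mathcal S_j$ have diameter at most $2^{-j}\Delta$ and
$$\sum_j2^{-j}\Delta\sum_{S\in\mathcal S_j}\Phi_G(S)=O(\log n).$$
Choose a representative in each part $S$, and join it to the representative of its parent by an edge of weight $\Phi_G(S)$. Let $\mathbf T$ be the resulting Laplacian. Routing these edges along shortest paths gives loads $\mathbf y$ with $\langle\ell,\mathbf y\rangle=O(\log n)$.

Up to a constant vector, any $\mathbf w$ equals $\sum_{j=1}^h\sum_{S\in\mathcal S_j}a_S\mathbf 1_S$, where $a_S$ is the increment of $\mathbf w$ along the edge of $S$. By (11) and Cauchy–Schwarz over the $h$ levels, $\mathbf Q\preceq2h(1+\ln2W)\,\mathbf T$ for every admissible $\mathbf Q$.

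This property survives convex combinations. Since $\ell$ was arbitrary, the minimax theorem gives a convex combination of such matrices $\mathbf T$ with load $O(\log n)A_e$ on every edge. The multiplicative weights procedure of [16] finds one in polynomial time. Dividing it by $O(\log n)$ gives $\mathbf H$.

For the path, let $\mathbf Q_*$ be admissible, with $\mathbf Q\preceq\alpha\mathbf Q_*$ for all admissible $\mathbf Q$. Taking $\mathbf Q=\mathbf G$ shows that the null space of $\mathbf Q_*$ consists of the constants. Let $\mathbf v_i$ be the feature vectors of the pseudoinverse $\mathbf Q_*^+$. A threshold labeling has $\|\mathbf u\|_{\mathbf Q_*}\le2$, so the hulls on its two sides are at distance at least one.

Take $N=\lfloor\sqrt n\rfloor$ disjoint blocks of $N$ consecutive vertices. By Lemma 2.1, with $\mathbf a$ a feature vector of the block, block $t$ contains vertices $p_t,q_t$ with $\|\mathbf v_{p_t}-\mathbf v_{q_t}\|^2\ge\ln^2N/384$. For signs $\epsilon_t$ let
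$$\mathbf b=\sum_{t=1}^N\frac{\epsilon_t}{2\sqrt t}(\mathbf e_{p_t}-\mathbf e_{q_t}).$$
A set $S$ separates at most $\Phi_G(S)$ of these pairs, so $|\mathbf b^\top\mathbf 1_S|\le\sqrt{\Phi_G(S)}$. Thus $\mathbf b\mathbf b^\top$ is admissible, and $\mathbf b^\top\mathbf Q_*^+\mathbf b\le\alpha$. Averaging over the signs gives $\alpha\ge\ln^3N/1536$. $\square$

In terms of kernels, on an unweighted graph $\mathbf H^+\preceq O(\log^3n)\,\mathbf Q^+$ for every admissible $\mathbf Q$ whose null space consists of the constants.

## 6 Discussion

We have shown that a rewired Laplacian nearly matches every other kernel. We close with two comparisons. The first shows that transforming the spectrum cannot substitute for rewiring. The second measures the perceptron against all online algorithms.

### 6.1 Spectral kernels

A spectral kernel has the form $g(\mathbf G)$ with $g\ge0$. For the diffusion kernel, the regularized Laplacian and the kernel of [1], the function $g$ is nonincreasing on the positive eigenvalues. We first treat such $g$.

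For $p\ge5$, form a tree by attaching to a center two paths of $2p$ vertices and two hubs, each hub with $p^2$ leaves. Then $n=\Theta(p^2)$. Label one hub and its leaves $+1$ and everything else $-1$, so that the cut size is one.

Let $\xi\in[1/(p^2+2),1)$ be the smaller root of $\xi^2-(p^2+2)\xi+1=0$. It is an eigenvalue of $\mathbf G$. Its eigenvector $\boldsymbol\chi$ equals $\pm1$ on the leaves of the two hubs, $\pm(1-\xi)$ on the hubs, and zero elsewhere. Any classifier of margin one satisfies
$$\|\boldsymbol\chi\|_2^2\le\|\boldsymbol\chi\|_1\le\Big\langle\mathbf w,\sum_i\chi_i\mathbf v_i\Big\rangle\le\|\mathbf w\|\sqrt{g(\xi)}\,\|\boldsymbol\chi\|_2 ,$$
so $\|\mathbf w\|^2\ge2p^2/g(\xi)$.

Another eigenvector equals $\pm\sin(\pi t/(4p+1))$ at the $t$-th vertices of the two paths, and zero elsewhere. Its eigenvalue is $\xi'=4\sin^2(\pi/(8p+2))\le\xi$. It is supported on $4p$ vertices, so some $K_{ii}\ge g(\xi')/(4p)\ge g(\xi)/(4p)$. Therefore
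$$\mathcal Z_{g(\mathbf G)}(\mathbf u)\ge p/2=\Omega(\sqrt n).$$

Multiplying the weights of the two paths by $\xi/\xi'=\Theta(1)$ makes the eigenvalues equal, and the same conclusion then holds for arbitrary $g$. On either graph, Theorems 2.1 and 3.1 give a rewired kernel with margin bound $O(\log^2n)$ for this labeling.

### 6.2 Arbitrary online algorithms

Let $D$ be the VC dimension of the labelings of cut size at most $k$. Every deterministic algorithm can be forced to make $D$ mistakes on this class. We show that the perceptron with an optimal $k$-network makes $O(D\log^2n)$.

On any level of Lemma 3.2, at most $D$ balls have a radius $s\le r_B$ with $\sigma_x(s)\le k/(D+1)$. Otherwise, unions of the sets $B(x,s)$ would shatter $D+1$ centers. By (4), the level has total radius at most $D+(D+1)\,\mathrm{vol}/k\le(D+1)U/k$. Cauchy–Schwarz now gives $\Gamma\le J\sqrt{(D+1)U/k}$. Hence $R_G^*(k)=O(D\log^2n/k)$, and (2) proves the claim.

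The factor $\log^2n$ is necessary for margin bounds. On the path with $k=1$ we have $D=2$, while Lemma 2.1 gives every kernel a threshold labeling with $\mathcal Z_{\mathbf K}(\mathbf u)\ge\ln^2n/96$. The halving algorithm makes only $O(\log n)$ mistakes there.

Two questions remain open. Our lower bounds concern the margin bound, and do not determine the least number of mistakes that the perceptron actually makes with any kernel. We also have not determined the right exponent in Theorem 4.1, or whether any dependence on $n$ is needed there.
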